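# Liquid Payments without Predictions: Truthful Surplus Extraction from Fully Private Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Liquid Payment Auction (LPA) of Li et al. is optimal and truthful for stock-constrained sellers when the platform knows each seller's expected sales on every request. Only two numbers per seller are then private. We ask what is possible when the entire valuation is private. Our sellers maximize expected value and must meet their budget and ROI constraints with probability one. Our mechanisms are prior-free and truthful in expectation.

For stock-constrained sellers and divisible traffic, LPA with an occasional audit earns a $1-\varepsilon$ fraction of the optimal liquid welfare as revenue, for every $\varepsilon>0$. This domain is maximal: with one slot and three sellers, adding any other concave XOS valuation to it forces a constant-factor loss. On the whole XOS class, which includes sellers with many products, a $1/66$ fraction is still achievable. For arbitrary monotone valuations, an $\Omega(1/\log n)$ fraction is achievable with $n$ sellers. These two bounds also hold for indivisible items, but we do not claim polynomial running time for them. When the objective also includes user experience, the best ratio for stock-constrained sellers lies between $1/2$ and $25/26$.

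## 1 Introduction

In the marketing service QuanZhanTui, a seller states a budget and a target ROI, and then competes for all the traffic of an e-commerce platform. Li et al. [17] model such a seller as a *stock-constrained value maximizer*. Their auction, LPA, charges every seller her full willingness to pay, allocates optimally, and is still truthful. It relies on the platform knowing each seller's expected sales on each request.

Three questions follow. Does full surplus extraction survive when sellers hold this information themselves? Which kinds of sellers permit it? How much can be extracted from the others? Two examples show the obstacles. In both there is one slot, and the numbers are willingness to pay for a whole segment of traffic.

**Example 1.1 (OVERSTATING).** A seller values two segments at $(3,1)$, and a rival values them at $(0,2)$. The optimal allocation gives the seller value $3$. If she reports $(1,2.5)$, she wins both segments and pays at most $3.5$, which their true value $4$ covers. So no truthful mechanism is exactly optimal once predictions are private. □

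This lie can be deterred at negligible cost, by occasionally selling a random bundle at its reported value. Understatements cannot be deterred in this way.

**Example 1.2 (UNDERSTATING).** A seller has two products. The first has stock $10$ and sells $10$ on each of segments 1 and 2. The second sells $5$ on segment 3. One rival values segment 1 at $9$. Another has stock $20$ and sells $20$ on each of segments 2 and 3.

The optimal allocation gives the seller segment 2, worth $10$. Suppose she hides her interest in that segment. The second rival then sells out there and releases segment 3. The seller receives segments 1 and 3, worth $15$. □

We show that a seller with a single stock constraint can never profit from such a detour, although her report can reroute all of her rivals. Our contributions are as follows. Throughout, constraints must hold with probability one and truthfulness is in expectation.

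- **Full extraction without predictions (Theorem 4.1).** Let traffic be divisible, and let sellers be stock-constrained with private budgets, ROI targets and sales predictions. For any number of slots, a truthful mechanism earns $1-\varepsilon$ of the optimal liquid welfare as revenue. No coalition can make all its members better off.
- **Maximality (Theorem 4.3).** With one slot and at least three sellers, adding any other concave XOS valuation to this domain bounds the achievable ratio away from $1$.
- **General sellers (Theorems 5.1 and 5.2).** A truthful mechanism earns $1/66$ of the optimal liquid welfare for XOS valuations. Another earns $(1-\varepsilon)/(e^2(1+\ln n))$ for arbitrary monotone valuations. Goods may be divisible or indivisible. We make no running-time claim for these two mechanisms.
- **User experience (Theorem 6.1).** For the combined objective of [17], private predictions do have a cost. The best ratio for stock-constrained sellers is between $1/2$ and $25/26$.

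### 1.1 Related Work

**Value maximizers with public valuations** are the subject of [17] and of Liu, Shen and Wang [18]. The latter obtain half of the first-best revenue when value keeps growing after the budget is reached. Balseiro et al. [1] study when first-best revenue is attainable under ex ante ROI constraints.

**Value maximizers with private valuations** were studied by Fadaei and Bichler [10], whose utility function we use. For general valuations they prove a $1/n$ barrier for deterministic mechanisms. They also give a universally truthful, polynomial-time $O(\sqrt M)$-approximation for $M$ items.

Lu, Xu and Zhang [19] obtain constant ratios for unit-demand bidders, and for additive bidders with divisible items in large markets. They leave open additive bidders with indivisible items, as well as submodular bidders. Theorem 5.1 gives a constant for both, with truthfulness in expectation, when budgets do not bind or value saturates at the budget. With known priors, posted prices give constant ratios for XOS value maximizers [5, 16]. To our knowledge, no prior-free constant was known.

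**Mechanism design without money** is closely related, because an audit reduces our problem to one without overbidding. Dughmi and Ghosh [7] study assignment with public values and private edges. Fotakis, Krysta and Ventre [11] study combinatorial auctions in which overbidding on the awarded bundle is detected, and obtain a randomized $O(\sqrt M)$-approximation.

**Techniques** that we borrow are the following.

- Deterring overstatement by a rare charge is due to Bhattacharya et al. [2].
- Theorem 4.1 is in the spirit of the law of aggregate demand [14] and of the monotonicity of first-price pacing equilibria [4].
- The form of Theorem 4.3 follows Gul and Stacchetti [12].
- Theorem 5.1 combines the Partial Allocation mechanism of Cole, Gkatzelis and Goel [3], the XOS price process of [6], and sampling arguments like those of [8, 15]. The new step is to use sampled prices only to set one weight per seller.
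- Theorem 5.2 adapts Partial Allocation along the lines of logarithmic bounds for money burning [9, 13].

## 2 Problem Formulation

**Traffic.** We work with fluid traffic, as in the Bayesian formulation of [17]. Requests form the interval $Q=[0,1)$. Each request has $m$ slots with exposure rates $\beta_1\ge\dots\ge\beta_m>0$. The set of goods is $G=Q\times[m]$.

A *bundle* is a finite union of sets $[s,t)\times\{j\}$. A *step function* takes finitely many values, each on a bundle (or, for functions on $Q$, on a finite union of such intervals). An *allocation* gives disjoint bundles $S_1,\dots,S_n$ to the $n$ sellers, and a *lottery* is a distribution over allocations.

**Seller model.** A seller's *valuation* $W(S)$ is her realizable sales from bundle $S$ divided by her ROI target. It is the most she may pay for $S$. Valuations are nondecreasing, and $W(\emptyset)=0$.

Each valuation has a partition of $Q$ into finitely many intervals $I$ such that $W(S)$ is a continuous function of the lengths
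$$|\{q\in I: S\text{ holds exactly the slots }J\text{ at }q\}|,\qquad J\subseteq[m].$$
An allocation is therefore summarized by a point of a polytope, and all maxima below are attained.

Let $x_S(q)$ be the largest exposure rate that $S$ holds at $q$, or $0$ if it holds none. A valuation is *stock-constrained* if
$$W(S)=\min\Big\{B,\ \int_Q b(q)\,x_S(q)\,dq\Big\}$$
for some $B>0$ and some step function $b\ge0$. This is the seller of [17], with $b=v/\tau$. We write $\mathcal S$ for this class. Taking $B$ large gives the sellers without a binding stock, which for $m=1$ are the additive valuations.

A valuation is *XOS* if every bundle $S$ has a *clause*. This is a step function $a\ge0$ that vanishes outside $S$ and satisfies
$$\int_S a=W(S),\qquad \int_T a\le W(T)\quad\text{for all bundles }T\subseteq S.$$
A seller with several products, each with its own stock, is XOS. To get a clause, fix her best use of $S$ and scale down each product's sales rate until its total equals its realizable sales.

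**Information assumptions.** Valuations are entirely private, and the platform has no prior. A seller with valuation $W_i$ has utility $\mathbb E\,W_i(S_i)$ if her payment satisfies $p_i\le W_i(S_i)$ with probability one. Otherwise her utility is $-\infty$. A mechanism is *truthful* if reporting $W_i$ satisfies this constraint and maximizes her utility, whatever the others report.

**Platform objective.** The liquid welfare of an allocation is $\mathtt{LW}=\sum_iW_i(S_i)$. Its maximum, $\mathtt{OPT}$, is also the first-best revenue. We add user experience in Section 6.

**Indivisible items.** Sections 3 and 5 also apply when $G$ is a finite set of items. In that case every subset is a bundle and integrals are sums.

## 3 Audited Liquid Payment Auction

### 3.1 Auction Rule

An *allocation rule* maps reports to a lottery. We write $W'\le W$ if $W'(S)\le W(S)$ for every bundle $S$.

**Definition 3.1 (monotonicity).** A rule is *monotone* if, for all reports of the other sellers, a seller with valuation $W$ never increases her expected true value by reporting some $W'\le W$.

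**Definition 3.2 (ALPA).** Given a rule and $\varepsilon\in(0,1)$, the *Audited Liquid Payment Auction* proceeds as follows.

1. With probability $1-\varepsilon$, allocate according to the rule.
2. Otherwise, give a uniformly random seller a random bundle, and give the others nothing. The bundle is drawn from a fixed distribution that gives positive probability to every bundle with rational endpoints (to every subset, for indivisible items).
3. Charge each seller her reported value for the bundle she receives.

**Lemma 3.3.** *The allocation rule of every truthful mechanism is monotone. Conversely, ALPA with a monotone rule is truthful, and its expected revenue is at least $1-\varepsilon$ times the rule's expected liquid welfare.*

*Proof.* In a truthful mechanism, a report $W'\le W$ is charged at most $W'(S)\le W(S)$. It therefore satisfies the constraint of type $W$, so it cannot increase her expected value.

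For the converse, truthful reports clearly satisfy the constraint. Suppose $W'(S)>W(S)$ for some $S$. By continuity, the same holds for a bundle with rational endpoints. Step 2 then violates the seller's constraint with positive probability, so only reports $W'\le W$ matter. These do not help in step 1, and they do not affect the allocation in step 2. The revenue bound follows from step 3. □

The audit is the only place where our mechanisms use that constraints hold with probability one. If overstatement can be excluded by other means, we may take $\varepsilon=0$.

### 3.2 Theoretical Motivation

Consider the optimal allocation for stock-constrained sellers. As shown in [17], it ranks sellers by scores $\alpha_ib_i(q)$, where the $\alpha_i$ are pacing factors.

A seller who has sold out cannot gain. A seller who has not sold out is unpaced, so she wins each request at a score equal to her true value. If she gives up traffic, some sold-out rivals absorb it and release other traffic. Measured at the original scores, they cannot release more than they absorb. So she recovers at most what she gave up.

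In Example 1.2 this argument fails because the seller is sold out in one product and unpaced in the other.

## 4 Theoretical Analysis for Stock-Constrained Sellers

### 4.1 Full Surplus Extraction

The *optimal rule* maximizes the reported liquid welfare. Among the maximizers, it picks an allocation with the lexicographically largest vector $(W_1(S_1),\dots,W_n(S_n))$. On $\mathcal S$ it can be computed by $n+1$ linear programs. It is LPA without the user experience term, run on the sellers' own predictions.

**Theorem 4.1.** *On the domain $\mathcal S$, the optimal rule is monotone. Hence, for every $\varepsilon\in(0,1)$, ALPA with this rule is truthful and has expected revenue at least $(1-\varepsilon)\mathtt{OPT}$. Moreover, no coalition has a joint misreport that makes all its members strictly better off.*

*Proof.* Let $S$ be the allocation chosen under the true profile. Let $C$ be a set of sellers with $W_i(S_i)<B_i$. Suppose each $i\in C$ reports some $W_i'\le W_i$, with parameters $(B_i',b_i')$, while the others keep their reports. Let $S'$ be the new allocation. We prove
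$$\sum_{i\in C}W_i(S_i')\le\sum_{i\in C}W_i(S_i).\tag{1}$$
This implies the theorem. A seller with $W_i(S_i)=B_i$ cannot gain in step 1 of ALPA, and the audit excludes all reports other than $W_i'\le W_i$.

Testing $W_i'\le W_i$ on short intervals gives $b_i'\le b_i$. Write $x_i=x_{S_i}$ and $x_i'=x_{S_i'}$. Put $V_i=\int b_ix_i$ and $V_i'=\int b_ix_i'$, both computed with the true $b_i$.

**Step 1: representing the tie-breaking by weights.** For each of the two profiles, consider the vectors $u\ge0$ that are dominated by the reported values of some allocation. They form a polytope. The rule selects its lexicographic maximum with respect to $(\sum_iu_i,u_1,\dots,u_n)$, which is a vertex.

Set $\lambda_i=1+\eta^i$. For all small $\eta>0$, and in both polytopes, the selected vertex beats every other vertex strictly in $\lambda\cdot u$. So $S'$ maximizes the $\lambda$-weighted welfare of the new reports. Also, $S$ maximizes the $\lambda^+$-weighted true welfare, where $\lambda^+=\lambda+\delta\mathbf 1_C$ and $\delta>0$ is small enough.

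**Step 2: pacing factors.** We have
$$\lambda\min\{B,V\}=\min_{0\le\alpha\le\lambda}\big(\alpha V+(\lambda-\alpha)B\big).$$
The minimax theorem therefore gives factors $\alpha_i\in[0,\lambda_i^+]$ with the following properties.

- (a) At every $q$, the vector $x(q)$ maximizes $\sum_i\alpha_ib_i(q)x_i$ over assignments of at most one slot to each seller.
- (b) If $\alpha_i>0$, then $V_i\le B_i$.
- (c) If $\alpha_i<\lambda_i^+$, then $V_i\ge B_i$.

Likewise there are factors $\alpha_i'\in[0,\lambda_i]$ for $S'$ and the new reports.

Let $A=\{i:\alpha_i'<\alpha_i\}$. For $i\in C$, property (c) gives $\alpha_i=\lambda_i^+>\alpha_i'$, so $C\subseteq A$. For $i\in A\setminus C$, we have $\alpha_i>0$ and $\alpha_i'<\lambda_i$. Applying (b) to $S$ and (c) to $S'$ gives
$$V_i\le B_i\le V_i'\qquad(i\in A\setminus C).\tag{2}$$

**Step 3: conservation.** We use the following lemma, whose proof is given below.

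**Lemma 4.2.** *Let $x$ and $x'$ be the exposure vectors of optimal assignments for nonnegative scores $s$ and $s'$. Suppose $s_i'\ge s_i$ for $i\notin A$, and $s_i'<s_i$ for every $i\in A$ with $s_i>0$. Then $\sum_{i\in A}s_ix_i'\le\sum_{i\in A}s_ix_i$.*

At every request, the scores $s_i=\alpha_ib_i(q)$ and $s_i'=\alpha_i'b_i'(q)$ satisfy these hypotheses. Integrating over $q$ gives
$$\sum_{i\in A}\alpha_i(V_i'-V_i)\le0.$$
By (2), the terms outside $C$ are nonnegative. Hence $\sum_{i\in C}\lambda_i^+(V_i'-V_i)\le0$.

The numbers $V_i$ and $V_i'$ do not depend on $\eta$ or $\delta$, so we may let both tend to zero. For $i\in C$ we have $W_i(S_i')\le V_i'$ and $W_i(S_i)=V_i$. This gives (1).

**Proof of Lemma 4.2.** Fix $\theta,t>0$, and let $X=\{i\in A:s_i\ge\theta\}$. Call a slot *good* if its exposure rate is at least $t$, and let $K$ be the number of good slots. Let $N$ and $N'$ count the members of $X$ that hold a good slot under $x$ and under $x'$. We claim $N'\le N$.

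Otherwise, some $i\in X$ holds a good slot under $x'$ but not under $x$. Since $x$ is optimal and $s_i>0$, all $K$ good slots are held under $x$ by sellers with score at least $s_i$. Exactly $N$ of them lie in $X$, and the other $K-N$ lie outside $A$.

Each such outsider $k$ has $s_k'\ge s_k\ge s_i>s_i'$. By optimality of $x'$, she also holds a good slot under $x'$. So $x'$ places at least $N'+K-N>K$ sellers in good slots, a contradiction.

Integrating $N'\le N$ over $t$ gives $\sum_{i\in X}x_i'\le\sum_{i\in X}x_i$. Integrating this over $\theta$ proves the lemma. □

### 4.2 Maximality of the Domain

In this subsection $m=1$, and we normalize $\beta_1=1$. A valuation then has the form $W(S)=g(z(S))$. Here $z_k(S)=|S\cap I_k|$ for intervals $I_1,\dots,I_d$ of lengths $\mu_1,\dots,\mu_d$, and $g$ is continuous and nondecreasing on the box $[0,\mu]$. We call $W$ *concave* if $g$ is concave.

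If $W$ is XOS, then every $y\in[0,\mu]$ has a *clause vector* $a\ge0$ with
$$a\cdot y=g(y),\qquad a\cdot z\le g(z)\quad\text{for }0\le z\le y.$$
To obtain it, take a clause of a bundle $S$ with $z(S)=y$, and average it over each $S\cap I_k$. For the inequality, take the fraction $z_k/y_k$ of every step of the clause inside $S\cap I_k$.

**Theorem 4.3.** *Let $m=1$ and $n\ge3$, and let $W\notin\mathcal S$ be a concave XOS valuation. There is $\varepsilon>0$, depending on $W$, such that no truthful mechanism on $\mathcal S\cup\{W\}$ has expected liquid welfare at least $(1-\varepsilon)\mathtt{OPT}$ on every profile.*

We first find prices at which this seller keeps a positive surplus while still wanting more.

**Lemma 4.4.** *There are a point $\hat z$ with $0\le\hat z_k<\mu_k$ for all $k$, and a strictly positive vector $s$, such that $\hat z$ maximizes $g(z)-s\cdot z$ on $[0,\mu]$ and $s\cdot\hat z<g(\hat z)<g(\mu)$.*

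*Proof.* Let $B=g(\mu)$, which is positive because $W\ne0$. Call $y$ *unsaturated* if it is interior to the box and $g(y)<B$. Every supergradient $\gamma$ at such a point satisfies $\gamma\ge0$ and $\gamma\cdot y\le g(y)$.

Suppose that $\gamma\cdot y=g(y)$ for all such pairs. Then $g(z)\le\gamma\cdot z$ on the whole box. A clause vector $a$ at $y$ satisfies $a\cdot z\le g(z)\le\gamma\cdot z$ on $[0,y]$, with equality at $y$. Since $y$ is strictly positive, $a=\gamma$. Hence $g(z)=\gamma\cdot z$ on $[0,y]$.

Any two boxes $[0,y]$ share an open set, so $\gamma$ is the same vector $b$ for every unsaturated $y$. Thus $g(z)=\min\{B,b\cdot z\}$ in the interior, and by continuity everywhere. This contradicts $W\notin\mathcal S$.

So some unsaturated $y$ has a supergradient $\gamma$ with $g(y)>\gamma\cdot y$. For $\eta,K>0$, let $\hat z$ maximize
$$g(z)-\gamma\cdot z-\eta\sum_k e^{K(z_k-y_k)}$$
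over the box. Since $y$ maximizes the sum of the first two terms, we have $\sum_ke^{K(\hat z_k-y_k)}\le d$. So $\hat z_k\le y_k+(\ln d)/K$. Fix $K$ large enough that this bound implies $\hat z_k<\mu_k$ for all $k$ and $g(\hat z)<B$.

By concavity and first-order optimality, $\hat z$ maximizes $g(z)-s\cdot z$, where
$$s_k=\gamma_k+\eta Ke^{K(\hat z_k-y_k)}\in(\gamma_k,\ \gamma_k+\eta Kd\,].$$
For small $\eta$, we get $g(\hat z)-s\cdot\hat z\ge g(y)-s\cdot y>0$. □

*Proof of Theorem 4.3.* We build a version of Example 1.2 around $\hat z$. All sellers beyond the first three have the zero valuation.

**The market.** Let $J=\{k:\hat z_k>0\}$. This set is nonempty, since $g(\hat z)>0$. Put
$$\ell=\min_{k\in J}\min\{\hat z_k,\ (\mu_k-\hat z_k)/2\}.$$
For $\xi\in(0,1/2]$, let $y=\hat z+\xi(\mu-\hat z)$, and let $a$ be a clause vector at $y$. Concavity gives $g(y)>g(\hat z)$.

Suppose $a_k\le s_k$ for all $k\in J$. Then $g(y)\le s\cdot y+g(y')$, where $y'$ is $y$ with its coordinates in $J$ set to zero. As $\xi\to0$, the left side tends to $g(\hat z)$ and the right side tends to $s\cdot\hat z<g(\hat z)$. So this cannot happen for small $\xi$.

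We may therefore fix $\xi$, and relabel the intervals, so that
$$1\in J,\qquad a_1>s_1,\qquad s\cdot(y-\hat z)\le s_1\ell.$$
Choose $c\in(s_1,a_1)$ and put $\rho=c/s_1>1$. Let $\mathbf e_1$ be the first unit vector. Partition $Q$ into bundles $H,E,F,N,O$ with
$$z(H)=\hat z-\ell\mathbf e_1,\qquad z(E)=z(F)=\ell\mathbf e_1,\qquad z(N)=y-\hat z,$$
where $O$ is the remainder. This is possible because $y+\ell\mathbf e_1\le\mu$.

The two rivals are as follows, with all unspecified rates equal to zero.

- Seller 2 is additive. Her rate is $c$ on $E$ and $\rho s_k$ on $O\cap I_k$.
- Seller 3 has budget $c\ell$. Her rate is $c$ on $F$ and $c\ell s_k/(s\cdot z(N))$ on $N\cap I_k$. Either $F$ or $N$ alone exhausts her budget.

Let $M=W_2(Q)+W_3(Q)$. In both profiles below, $\mathtt{OPT}\le M+g(\mu)$. Suppose that a truthful mechanism always achieves $(1-\varepsilon)\mathtt{OPT}$.

**Seller 1 reports $W$.** Giving $H\cup F$ to seller 1, $E\cup O$ to seller 2 and $N$ to seller 3 yields welfare $M+g(\hat z)$.

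In an arbitrary allocation, let seller 1 hold fractions $t$, $f$ and $h$ of $E$, $F$ and $N$, with lengths weighted by $s$. Let $o=z(S_1\cap O)$ and $X=W(S_1)-g(\hat z)$. By Lemma 4.4 and the choice of $\xi$,
$$X\le s\cdot(z(S_1)-\hat z)\le s_1\ell\,(t+f+h-1)+s\cdot o.$$
The total value of the rivals falls short of $M$ by at least
$$c\ell t+\rho\,s\cdot o+c\ell\,(f+h-1)^+\ \ge\ \rho X^+.$$
So the welfare is at most $M+g(\hat z)-(\rho-1)X$. Taking expectations gives
$$\mathbb E\,W(S_1)\le g(\hat z)+\frac{\varepsilon\,(M+g(\mu))}{\rho-1}.\tag{3}$$

**Seller 1 understates.** Let $Y=H\cup E\cup N$, so that $z(Y)=y$. The additive valuation $W'(S)=a\cdot z(S\cap Y)$ satisfies $W'\le W$. Under this report, giving $Y$ to seller 1, $O$ to seller 2 and $F$ to seller 3 yields welfare $M-c\ell+g(y)$.

In an arbitrary allocation, put $X'=g(y)-W'(S_1)$. Then $a_1|E\setminus S_1|\le X'$, so seller 2 obtains at most $(c/a_1)X'$ from $E$. The welfare is therefore at most $M-c\ell+g(y)-(1-c/a_1)X'$. Taking expectations gives
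$$\mathbb E\,W(S_1)\ge\mathbb E\,W'(S_1)\ge g(y)-\frac{\varepsilon\,(M+g(\mu))}{1-c/a_1}.\tag{4}$$

Since $g(y)>g(\hat z)$, inequalities (3) and (4) contradict Lemma 3.3 when $\varepsilon$ is small. □

## 5 Theoretical Analysis for General Sellers

Theorem 4.3 shows that larger domains need a different allocation rule. Both rules in this section compute a lottery, and then withhold each seller's bundle with a probability determined by the harm she causes to the others. For a lottery $\sigma$, let $U_i(\sigma)$ be seller $i$'s expected reported value.

### 5.1 XOS Valuations

The Partial Allocation mechanism [3] is truthful for fixed weights, and it gives each seller a utility that is nondecreasing in her own weight. To approximate welfare, the weights must reflect what each seller can contribute. To preserve incentives, a seller who is served must not affect anyone else's weight. The following rule meets both requirements.

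**The sampled-weight rule.** Independently for each seller, a fair coin marks her as *sampled* or *served*. Start with the price function $\pi_0=0$ on $G$.

1. For $i=1,\dots,n$, compute
$$w_i=\max_S\Big(W_i(S)-\int_S\pi_{i-1}\Big).$$
Choose a maximizer $D_i$ and a clause $a_i$ of $D_i$, as fixed functions of $W_i$ and $\pi_{i-1}$. Set $\pi_i=\max\{\pi_{i-1},a_i\}$ if $i$ is sampled, and $\pi_i=\pi_{i-1}$ otherwise.
2. Let $R$ be the set of served sellers with $w_i>0$. Choose a lottery $\sigma^*$ for these sellers that maximizes $\sum_{i\in R}w_i\ln U_i(\sigma)$.
3. For $i\in R$, define
$$h_i(\sigma)=\max_{\sigma'}\sum_{j\in R\setminus\{i\}}w_j\ln U_j(\sigma')-\sum_{j\in R\setminus\{i\}}w_j\ln U_j(\sigma)\ \ge0.$$
Draw an allocation from $\sigma^*$. Independently of this draw, seller $i$ receives her bundle with probability $e^{-h_i(\sigma^*)/w_i}$. Sellers outside $R$ receive nothing.

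**Theorem 5.1.** *For XOS valuations, with divisible or indivisible goods, the sampled-weight rule is monotone and has expected liquid welfare at least $\mathtt{OPT}/(24e)$. Hence ALPA with this rule and $\varepsilon=0.01$ is truthful and has expected revenue at least $\mathtt{OPT}/66$.*

*Proof.* **Monotonicity.** Fix the coins. A sampled seller receives nothing, so consider a served seller $i$. Her report affects no price. It therefore affects neither the other weights nor the function $h_i$.

If she reports truthfully and $w_i>0$, then $\sigma^*$ maximizes $w_i\ln U_i(\sigma)-h_i(\sigma)$. Her expected value is then
$$\max_\sigma\ e^{-h_i(\sigma)/w_i}\,\mathbb E_\sigma W_i(S_i).\tag{5}$$
A report $W_i'\le W_i$ has weight $w_i'\le w_i$. If $w_i'=0$, she receives nothing. Otherwise her expected true value is $e^{-h_i(\sigma')/w_i'}\,\mathbb E_{\sigma'}W_i(S_i)$ for some lottery $\sigma'$. Since $h_i\ge0$, this is at most (5).

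**The total weight.** We have $a_i\ge\pi_{i-1}$ on $D_i$. Otherwise, removing the part of $D_i$ where this fails would give a larger surplus. Hence
$$w_i=\int(a_i-\pi_{i-1})^+,$$
and a sampled seller raises the integral of the price by exactly $w_i$.

Let $P=\mathbb E\int\pi_n$. The weight $w_i$ depends only on earlier coins. Therefore
$$\mathbb E\sum_{i\in R}w_i=\mathbb E\sum_{i\text{ sampled}}w_i=P.\tag{6}$$
An optimal allocation $S^*$ satisfies $W_i(S_i^*)\le w_i+\int_{S_i^*}\pi_n$ for every $i$. Summing and taking expectations gives
$$\mathtt{OPT}\le3P.\tag{7}$$
We may thus assume $P>0$.

**A lottery that matches the weights.** Let $A_0=0$, $A_i=\max\{a_1,\dots,a_i\}$ and $\delta_i=A_i-A_{i-1}$, where the maximum includes both sampled and served sellers. Since $A_{i-1}\ge\pi_{i-1}$, we have $\int\delta_i\le w_i$. In particular, $\delta_i=0$ whenever $w_i=0$.

Put $\Delta=\sum_{i\in R}\delta_i$. The function $\delta_i$ also depends only on earlier coins, so
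$$\mathbb E\int\Delta=\frac12\,\mathbb E\int A_n\ge\frac P2.\tag{8}$$
Wherever $\delta_i>0$, we have $a_i=A_i\ge\sum_{j\in R,\,j\le i}\delta_j$. Consequently, at every good,
$$Z:=\sum_{i\in R}\delta_ia_i\ge\frac{\Delta^2}{2}.$$

Partition $G$ into finitely many cells on which all these functions are constant. Give each cell with $Z>0$ to seller $i\in R$ with probability $\delta_ia_i/Z$, and call this lottery $\bar\sigma$. Seller $i$ receives only goods in $D_i$, so the clause property gives $U_i(\bar\sigma)\ge\int\delta_ia_i^2/Z$. Here and below we read $0/0$ as $0$. By the Cauchy–Schwarz inequality,
$$\Psi:=\sum_{i\in R}\sqrt{w_i\,U_i(\bar\sigma)}\ \ge\ \sum_{i\in R}\int\frac{\delta_ia_i}{\sqrt Z}\ =\ \int\sqrt Z\ \ge\ \frac1{\sqrt2}\int\Delta.\tag{9}$$

**The welfare of $\sigma^*$.** Write $U_i=U_i(\sigma^*)$, which is positive for $i\in R$, and put $w(R)=\sum_{i\in R}w_i$. First-order optimality gives
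$$\sum_{i\in R}w_i\,\frac{U_i(\sigma)}{U_i}\le w(R)\qquad\text{for every lottery }\sigma.\tag{10}$$
Applying (10) to $\bar\sigma$ and using Cauchy–Schwarz, we get $\Psi^2\le w(R)\sum_{i\in R}U_i$. We apply Cauchy–Schwarz once more, now over the coins, and use (6)–(9):
$$\mathbb E\sum_{i\in R}U_i\ \ge\ \frac{(\mathbb E\,\Psi)^2}{\mathbb E\,w(R)}\ \ge\ \frac P8\ \ge\ \frac{\mathtt{OPT}}{24}.$$

**The loss from withholding.** This is the bound of [3]. Let $\sigma'$ attain the maximum in the definition of $h_i$. By $\ln t\le t-1$ and (10),
$$h_i(\sigma^*)\le\sum_{j\in R\setminus\{i\}}w_j\Big(\frac{U_j(\sigma')}{U_j}-1\Big)\le w_i.$$
So every seller in $R$ receives her bundle with probability at least $1/e$. This proves the welfare bound. The revenue bound follows from Lemma 3.3 and $0.99/(24e)>1/66$. □

### 5.2 Arbitrary Valuations

With complementarities, we replace the weights by an objective that is almost linear.

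**The power rule.** Let $n\ge2$, $L=\ln n$ and $r=L/(L+1)$. Ignore sellers who report the zero valuation. Choose a lottery $\sigma^*$ that maximizes $\sum_iU_i(\sigma)^r$. Write $U_i=U_i(\sigma^*)$ and
$$h_i(\sigma)=\max_{\sigma'}\sum_{j\ne i}U_j(\sigma')^r-\sum_{j\ne i}U_j(\sigma)^r.$$
Draw an allocation from $\sigma^*$. Independently of this draw, seller $i$ receives her bundle with probability $(1-h_i(\sigma^*)/U_i^r)^{1/r}$.

**Theorem 5.2.** *For arbitrary valuations as in Section 2, with divisible or indivisible goods, the power rule is monotone. ALPA with this rule is truthful and has expected revenue at least $(1-\varepsilon)\,\mathtt{OPT}/(e^2(1+\ln n))$.*

*Proof.* Every $U_i$ is positive, because $t^r$ has infinite slope at zero. First-order optimality gives $\sum_jU_j^{r-1}(U_j(\sigma)-U_j)\le0$ for every lottery $\sigma$. Let $\sigma'$ attain the maximum in $h_i$. By concavity,
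$$h_i(\sigma^*)\le r\sum_{j\ne i}U_j^{r-1}\big(U_j(\sigma')-U_j\big)\le r\,U_i^r.$$
So the probability in the rule is well defined, and it is at least
$$(1-r)^{1/r}=(1+L)^{-1-1/L}\ge\frac1{e(1+L)}.$$
We also have
$$\mathtt{OPT}^{\,r}\le\sum_iU_i^r\le n^{1-r}\Big(\sum_iU_i\Big)^r,$$
so $\sum_iU_i\ge n^{-1/L}\,\mathtt{OPT}=\mathtt{OPT}/e$. Together these give the welfare bound.

For monotonicity, note that $h_i$ does not depend on seller $i$'s report. When she is truthful, the $r$-th power of her expected value equals
$$\max_\sigma\big[(\mathbb E_\sigma W_i)^r-h_i(\sigma)\big].$$
Suppose a nonzero report $W_i'\le W_i$ leads to the lottery $\tilde\sigma$. The $r$-th power of her expected true value is then
$$(\mathbb E_{\tilde\sigma}W_i)^r\Big(1-\frac{h_i(\tilde\sigma)}{(\mathbb E_{\tilde\sigma}W_i')^r}\Big)\le(\mathbb E_{\tilde\sigma}W_i)^r-h_i(\tilde\sigma),$$
which is no larger. Lemma 3.3 completes the proof. □

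## 6 User Experience

The objective in [17] is $\mathtt{OBJ}=\mathtt{LW}+\kappa\cdot\mathtt{UE}$, where $\mathtt{UE}=\sum_i\int e_i(q)\,x_{S_i}(q)\,dq$. We take the $e_i$ to be public nonnegative step functions. When sales predictions are public, LPA optimizes this objective. When they are private, a constant-factor loss is unavoidable.

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$, a truthful mechanism achieves $(1-\varepsilon)/2$ of the optimal $\mathtt{OBJ}$ on $\mathcal S$. On XOS valuations, a truthful mechanism achieves $1/67$. No truthful mechanism guarantees more than $25/26$ on $\mathcal S$, even with one slot and two sellers.*

*Proof.* Suppose a monotone rule achieves $c\cdot\mathtt{OPT}$ in liquid welfare. Run it with probability $1/(1+c)$. Otherwise use a fixed allocation that maximizes $\mathtt{UE}$. The mixture is monotone and achieves $c/(1+c)$ of the optimal $\mathtt{OBJ}$. Now apply Lemma 3.3, with $c=1$ on $\mathcal S$, and with $c=1/(24e)$ and $\varepsilon=0.01$ on XOS valuations.

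For the upper bound, take two segments. Seller 2 has budget $1$ and values each segment at $1$. Showing her on all of the second segment contributes $3/2$ to $\kappa\cdot\mathtt{UE}$, and all other user experience is zero. Seller 1 is additive with values $(1,2)$. Let $f$ and $h$ be her fractions of the two segments, and suppose the mechanism has ratio $1-\zeta$.

If she is truthful, then
$$\mathtt{OBJ}\le f+2h+(2-f-h)+\tfrac32(1-h)=\tfrac72-\tfrac h2,$$
and $7/2$ is attained at $(f,h)=(1,0)$. Hence $\mathbb E\,h\le7\zeta$, and her expected value is at most $1+14\zeta$.

If she reports $(0,2)$, then
$$\mathtt{OBJ}\le2h+1+\tfrac32(1-h)=3-\tfrac{1-h}2,$$
and $3$ is attained at $(f,h)=(0,1)$. Hence $\mathbb E(1-h)\le6\zeta$, and her expected true value is at least $2-12\zeta$.

Monotonicity requires $1+14\zeta\ge2-12\zeta$. Therefore $\zeta\ge1/26$. □

## 7 Conclusion

When budget and ROI constraints must hold with probability one, a platform with divisible traffic needs no sales predictions to extract almost all of the optimal liquid welfare from stock-constrained sellers. With one slot, no larger domain of concave XOS valuations has this property. A constant fraction can still be extracted from all XOS sellers, and an inverse-logarithmic fraction from arbitrary sellers.

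Several questions remain open. We do not know whether a constant is possible for subadditive or arbitrary valuations, or whether the XOS guarantee can be achieved in polynomial time. The exact ratio with user experience is also unknown. Finally, our audit does not deter sellers whose constraints need only hold in expectation.
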